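# Rate-Optimal and Nearly Efficient Distributed Estimators of Market Beta under Extreme Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed estimation of market beta in the linear tail model: above an unknown fixed threshold, the asset loss is a multiple of the market loss plus an independent error. The $n$ observations are i.i.d., and the market loss is continuous and unbounded above. If the number of machines grows and each holds at least two observations, two numbers per machine give a $\sqrt n$-consistent estimator, without moment or second-order conditions. When the threshold and the Fisher information of the error are finite, its rate cannot be improved with pooled data. A second estimator uses $O(\log n)$ local sums per machine. For any number of machines and any prescribed $\delta>0$, it is asymptotically normal, with variance $1+\delta$ times the information bound for a known threshold. When the Fisher information and the upper second moment of the market loss are finite, no estimator achieves $\delta=0$ throughout the model. All limits are taken at a fixed distribution.

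## Keywords

Heavy Tail, Distributed Statistical Inference, Market Beta, Unknown Threshold, Asymptotic Efficiency

## 1. Introduction

Distributed inference asks how much accuracy survives when the holders of data can exchange only summaries. For extreme values, Chen, Li and Zhou (2022) [1] give conditions under which averaged Hill estimators behave like the pooled one, and Daouia *et al.* (2021) [2] study optimal weights. Minsker (2019) [3] merges local estimators by robust rules, such as the median, that exploit their approximate symmetry.

Market beta describes how the loss $Y$ of an asset responds to the market loss $X$. For severe downturns, van Oordt and Zhou (2019) [4] use the linear tail model

$$Y=\beta X+\varepsilon,\qquad \varepsilon\text{ independent of }X\text{ given }X>u. \tag{1.1}$$

The threshold $u$ is fixed and unknown. Nothing is assumed about $Y$ when $X\le u$.

Let $\mathcal M$ be the class of laws of $(X,Y)$ for which the distribution function $F_X$ is continuous, $F_X<1$ everywhere, and (1.1) holds for some real $\beta$ and $u$. Call such a $u$ *valid*. The slope $\beta$ is unique, because no probability law equals a nontrivial translate of itself. The law $G$ of $\varepsilon$ given $X>u$ is the same for all valid $u$. If $u_*\in[-\infty,\infty)$ is the infimum of the valid thresholds, then (1.1) holds for every $u\ge u_*$.

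Van Oordt and Zhou assume regularly varying tails with indices $\alpha_x$ and $\alpha_y$. They recover $\beta$ from a tail dependence coefficient, a tail index and a ratio of quantiles. Their rate is the square root of the number of upper order statistics used, and so is $o(\sqrt n)$. The same holds for the max-linear extension of Chen, Li and Zhang (2025) [5].

Zhu [6] divides $n=km$ observations among $k$ machines, computes this estimator from the $d$ largest observations of each, and averages. The main theorem of [6], Theorem 2.2, states asymptotic normality at rate $\sqrt{kd}$. It requires second-order conditions on both margins and on the dependence function, a tail dependence coefficient in $(0,1)$, and a bound on the lower tail of $Y$. It also requires $k,d\to\infty$, $m/\log k\to\infty$, and a growth restriction which implies

$$\sqrt{kd}=o\big(n^{1/(3+\alpha_y)}\big). \tag{1.2}$$

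The closest result outside extreme value theory is Theorem 3.3 of Boente *et al.* (2023) [7]. With pooled data, they estimate the threshold, add a fixed margin, and prove $\sqrt n$-normality of least squares above that point. They assume an additive independent error over the whole range of $X$, a known quantile above the threshold, finite variances, and $E[X^2Y^2]<\infty$. For a globally linear model, heavy-tailed regressors are known to permit rates faster than $\sqrt n$; see Balkema and Embrechts (2018) [8].

Our aim is to find the best rate and the best variance in $\mathcal M$, and to reach them as closely as possible with one message per machine. Throughout, $n=km$ i.i.d. observations are stored on $k$ machines, $m$ on each.

**The median estimator $\hat\beta_M$.** Machine $j$ has *level* $l\ge1$ if $2^{l-1}$ is the largest power of two dividing $j$. It splits its data into $\lfloor m/2\rfloor$ prespecified disjoint pairs and keeps the pairs whose two $X$-values exceed $l$. The $i$-th kept pair has gap $D_i=|X-X'|$ and slope $s_i=(Y-Y')/(X-X')$. The machine sends

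$$b_j=\arg\min_b\sum_iD_i|s_i-b|,\qquad w_j=\Big(\sum_iD_i^2\Big)^{1/2},$$

or $(0,0)$ if it keeps no pair.

For each level $l$, let $\omega_l$ be the $l^4$-th largest $w_j$ at that level, or $0$ if there are fewer than $l^4$ such machines. With sums over the machines of level $l$, put $\bar w_j=\min(w_j,\omega_l)$, $N_l=(\sum\bar w_j^2)^{1/2}$ and

$$C_l=\Big\{b:\ \sum\bar w_j\big(1_{\{b_j>b\}}-\tfrac12\big)\le lN_l,\quad \sum\bar w_j\big(1_{\{b_j<b\}}-\tfrac12\big)\le lN_l\Big\}. \tag{1.3}$$

Each $C_l$ is a closed interval, and $C_l=\mathbb R$ for large $l$. Take the least $l$ for which $\bigcap_{i\ge l}C_i$ is nonempty, and let $\hat\beta_M$ be the point of this intersection nearest to zero.

Pairwise slopes and their weighted medians are classical; see Theil (1950) [9] and Scholz (1978) [10]. Intersecting confidence intervals is the form of Lepski's method used by Goldenshluger and Nemirovski (1997) [11].

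**The one-step estimator $\hat\beta_E$.** Fix $\delta>0$. Choose integers $L=L_n\to\infty$ with $\log L=o(\log n)$, and let $R$ be the least positive integer with $(2L^3)^R/R!\le1/n$. Define the grids

$$\mathcal U=L^{-1}\mathbb Z\cap[-L,L],\quad \mathcal T=L^{-1}\mathbb Z\cap[-2L,2L],\quad \mathcal B=n^{-1/2}\mathbb Z\cap[-\sqrt L,\sqrt L],$$

and write $1_u=1_{\{u<X\le L\}}$. Each observation is independently put in class 1 with probability $1/L$, and otherwise in class 2. For each class, every machine sends its number of observations and its sums

$$\sum 1_u\,X^re^{itY},\qquad u\in\mathcal U,\ t\in\mathcal T,\ 0\le r\le R. \tag{1.4}$$

This is $O(L^4R)$ numbers. If $L\asymp(\log\log n)^{1/4}$, then $R=O(\log n/\log\log n)$, so the message has $O(\log n)$ entries.

The centre adds the messages. Let $n_1,n_2$ be the class sizes and $\mathbb P_1,\mathbb P_2$ the pooled averages over the classes. Put

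$$e_{t,b}(x,y)=e^{ity}\sum_{r=0}^{R-1}\frac{(-itbx)^r}{r!}.$$

For $t\in\mathcal T$, $b\in\mathcal B$ and $|x|\le L$, Taylor's formula gives

$$|e_{t,b}(x,y)-e^{it(y-bx)}|\le1/n. \tag{1.5}$$

The following steps use only the messages.

*Step 1.* Let $\hat p(u)=\mathbb P_11_u$ and $\hat\Phi(u,t,b)=\mathbb P_1[1_ue_{t,b}]$. Let $(\hat u,\tilde\beta)$ be the lexicographically smallest $(u,b)\in\mathcal U\times\mathcal B$ such that

$$|\hat p(u)\hat\Phi(v,t,b)-\hat p(v)\hat\Phi(u,t,b)|\le n^{-1/3}\quad\text{for all }t\in\mathcal T,\ v\in\mathcal U,\ v\ge u. \tag{1.6}$$

Such a pair exists, since $u=L$ qualifies. Put $\hat\varphi(t)=\hat\Phi(\hat u,t,\tilde\beta)/\hat p(\hat u)$.

*Step 2.* Let $z(y)$ be the vector with entries $\cos(jy/L)$ and $\sin(jy/L)$, $1\le j\le L^2$. Let $\hat E$ be the linear functional that maps $e^{ity}$ to $\hat\varphi(t)$. Put

$$\hat\Sigma=\mathrm{Id}+\hat E[zz^\top],\quad \hat\gamma=\hat E[z'],\quad \hat a=\hat\Sigma^{-1}\hat\gamma,\quad \hat\psi=\hat a^\top z,\quad \hat I=\hat a^\top\hat\gamma.$$

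*Step 3.* Let $\hat J(u)=\min_c\mathbb P_2[1_u(X-c)^2]$. Let $\hat v$ be the largest $u\in\mathcal U$ with $\hat J(u)\ge\hat J(\hat u)/(1+\delta)$. Write $\hat J=\hat J(\hat v)$, let $\hat\mu$ be the corresponding minimizer, and put $\hat h=(X-\hat\mu)1_{\hat v}$.

*Step 4.* Obtain $\hat\Psi(x,y)$ from $\hat\psi(y-\tilde\beta x)$ by replacing each $e^{it(y-\tilde\beta x)}$ with $e_{t,\tilde\beta}(x,y)$. Set

$$\hat\beta_E=\tilde\beta+\frac{\mathbb P_2[\hat h\hat\Psi]}{\hat I\hat J}. \tag{1.7}$$

If a step is undefined, set $\hat\beta_E=0$.

A one-step correction with a score fitted on a small subsample is the method of Bickel (1982) [12]. Step 2 uses the quadratic criterion of Cox (1985) [13], and Step 3 adapts the margin of [7]. Polynomial approximations were used to obtain additive summaries by Huggins *et al.* (2017) [14].

Section 2 states the results, Section 3 evaluates them for Student distributions, and Section 4 contains the proofs.

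## 2. Main Innovations and Results

The new points are these.

- The rate (1.2) is improved to at least $\sqrt n$ on all of $\mathcal M$. None of the tail conditions of [6] or the moment conditions of [7] is needed.
- One-round estimation comes within any factor $1+\delta$ of the optimal variance for an oracle that has all the data and knows the threshold and the shape of the error law.
- The factor cannot be reduced to $1$. An unknown threshold has a cost that can be made arbitrarily small but cannot be removed.

Let $I=\int f'^2/f$ if $G$ has an absolutely continuous density $f$, and $I=\infty$ otherwise. With $X_+=\max(X,0)$, put

$$\chi(\rho)=E\min\big(X_+^2/\rho^2,1\big),\qquad J(u)=\inf_cE[(X-c)^2;X>u],\qquad V=\frac1{I\,J(u_*)}.$$

We use the conventions that $1/\infty=0$ and that $N(0,0)$ is the point mass at zero.

✓ The rate of $\hat\beta_M$.

**Theorem 2.1.** *Let $P\in\mathcal M$, $k\to\infty$ and $m\ge2$. For every positive sequence $\rho_n$ with $n\chi(\rho_n)\to\infty$,*

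$$\rho_n(\hat\beta_M-\beta)\xrightarrow{P}0.$$

*In particular, $\hat\beta_M-\beta=O_P(n^{-1/2})$. If $1-F_X$ is regularly varying with index $-\alpha_x<0$, then $\hat\beta_M-\beta=O_P(1/r_n)$, where $n\chi(r_n)=1$.*

Here $r_n\asymp\sqrt n$ when $EX_+^2<\infty$, and $r_n\asymp F_X^{\leftarrow}(1-1/n)$ when $\alpha_x<2$.

✓ The asymptotic normality of $\hat\beta_E$.

**Theorem 2.2.** *Let $P\in\mathcal M$ and $\delta>0$. For arbitrary $k,m\ge1$ with $n=km\to\infty$,*

$$\sqrt n(\hat\beta_E-\beta)\xrightarrow{d}N\big(0,(1+\delta)V\big).$$

*If $I<\infty$, then $(n\hat I\hat J)^{1/2}(\hat\beta_E-\beta)\xrightarrow{d}N(0,1)$. In all cases, for every $M>0$,*

$$\liminf_n P\big((n\hat I\hat J)^{1/2}|\hat\beta_E-\beta|\le M\big)\ge P(|N(0,1)|\le M).$$

The first limit is nondegenerate exactly when $I$ and $J(u_*)$ are finite.

✓ The sharpness of both theorems.

Fix $P\in\mathcal M$ and $u_0\ge u_*$. Let $\mathcal G$ consist of the measurable functions $g$ that vanish for $x\le u_0$, are affine on some half-line $(u,\infty)$, and satisfy $\|g\|:=\sup_x|g(x)|/(1+|x|)<\infty$. Let $P^g$ be the law of $(X,Y+g(X))$. It belongs to $\mathcal M$ and has the same $F_X$ and $I$ as $P$. Its beta $\beta^g$ is $\beta$ plus the final slope of $g$.

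For $g(x)=(\theta_1+\theta_2x)1_{\{x>u_0\}}$, write $P_\theta$ and $\beta_\theta$. Let $\kappa(M,v)=P(|N(0,v)|\ge M)$.

**Theorem 2.3.** *Assume $I<\infty$. Let $T_n$ be any estimators, possibly randomized, based on the pooled sample.*

*(i) Let $u_0$ be finite and $\rho_n>0$. If $\rho_n(T_n-\beta_\theta)\to0$ in probability under every $P_\theta$, then $n\chi(\rho_n)\to\infty$.*

*(ii) Let $u_0=u_*$ and $J(u_*)<\infty$. For every $M>0$ and every disc $B\subset\mathbb R^2$,*

$$\liminf_n\frac1{|B|}\int_BP_\theta\big(\sqrt n|T_n-\beta_\theta|\ge M\big)\,d\theta\ge\kappa(M,V).$$

*(iii) Let $u_0$ be finite and $EX_+^2<\infty$. There are $g\in\mathcal G$ and $M>0$ such that*

$$\limsup_nP^g\big(\sqrt n|T_n-\beta^g|\ge M\big)>\kappa\big(M,V(P^g)\big).$$

*In particular, no estimator satisfies the first conclusion of Theorem 2.2 with $\delta=0$ for all laws in $\mathcal M$.*

Part (i) is the converse of Theorem 2.1. Part (ii) is the classical information bound, which we derive by the testing argument of Bahadur (1964) [15]. Part (iii) is the new lower bound, and the law $P^g$ in it does not depend on $n$. Unattainable information bounds were found in other models by Ritov and Bickel (1990) [16].

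## 3. Comparison for Student Distributions

The comparisons in this section are asymptotic calculations. We report no simulations and make no claim about finite samples.

Let $X$ and $\varepsilon$ be independent Student variables with $\nu$ degrees of freedom. Let $Y=\beta X1_{\{X>u\}}+\varepsilon$ with $\beta,u>0$. Then $u_*=u$, $\alpha_x=\alpha_y=\nu$ and $I=(\nu+1)/(\nu+3)$.

| $\nu$ | Rate permitted by (1.2) | Rate of $\hat\beta_M$, which is optimal |
|---|---|---|
| 4 | $o(n^{1/7})$ | $n^{1/2}$ |
| 3 | $o(n^{1/6})$ | $n^{1/2}$ |
| 2 | $o(n^{1/5})$ | $(n\log n)^{1/2}$ |
| 1 | $o(n^{1/4})$ | $n$ |

In all four cases $E[X^2Y^2]=\infty$, so the theorem of [7] does not apply.

The simulations of [6] use $\nu=4$. For this value, $\hat\beta_E$ has asymptotic variance $1.4(1+\delta)/J(u)$. Pooled least squares with the true threshold has asymptotic variance $2/J(u)$. The distributed estimator therefore has the smaller variance whenever $\delta<3/7$.

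## 4. Proof

We first prove five lemmas. Constants $c,C$ may depend on $P$. "With high probability" means with probability tending to one. We write $\tilde O(a_n)$ for a term that is $O_P(L^Ka_n)$ for some constant $K$. Since $\log L=o(\log n)$, we have $\tilde O(n^{-\eta})=o_P(1)$ for every $\eta>0$.

Let $P_X$ denote probability given all the $X$-values, and let $\varphi$ be the characteristic function of $G$.

**Lemma 4.1.** *There is $c_1>0$, depending only on $G$, such that the following holds almost surely. If machine $j$ has level $l\ge u_*$ and $w_j>0$, then for all $t\ge0$,*

$$P_X(b_j>\beta+t)=P_X(b_j<\beta-t)\le\tfrac12-c_1\min(1,tw_j).$$

*Proof.* Given the $X$-values, $s_i=\beta+e_i/D_i$. The $e_i$ are independent and have the symmetric law of $\varepsilon-\varepsilon'$, where $\varepsilon,\varepsilon'$ are independent with law $G$. Since $F_X$ is continuous, almost surely no sum $\sum\pm D_i$ vanishes. Hence $b_j$ is unique and $b_j-\beta$ is conditionally symmetric.

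Choose $A\ge1$ with $G([-A,A])\ge1/2$. For $0<x\le1$, cover $[-A,A]$ by at most $3A/x$ disjoint intervals of length $x$. The Cauchy–Schwarz inequality gives

$$P(|e_i|\le x)\ge c_0x,\qquad c_0=1/(12A).$$

By monotonicity it suffices to treat $t\le1/w_j$. Let $\sigma_i=1$ if $s_i\le\beta+t$ and $\sigma_i=-1$ otherwise. Put $a_i=D_i/w_j$, $S=\sum a_i\sigma_i$ and $s=c_0tw_j\le1/12$. Then $b_j\le\beta+t$ exactly when $S>0$, and

$$E_X\sigma_i=P_X(|e_i|\le tD_i)\ge sa_i.$$

The expectation of $\operatorname{sign}S$ is nondecreasing in each $E_X\sigma_i$. To bound it from below, we may assume $E_X\sigma_i=sa_i$.

Let $E_0$ refer to independent uniform signs. The density of $(\sigma_i)$ with respect to their law is $\prod(1+sa_i\sigma_i)=1+sS+\Gamma$. By orthogonality,

$$E_0\Gamma^2=\prod(1+s^2a_i^2)-1-s^2\le e^{s^2}-1-s^2\le s^4.$$

Also $E_0S^2=1$ and $E_0S^4\le3$, so Hölder's inequality gives $E_0|S|\ge3^{-1/2}$. Therefore

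$$E_X\operatorname{sign}S\ge s/\sqrt3-s^2\ge s/3.$$

The lemma follows with $c_1=c_0/6$. $\square$

**Lemma 4.2.** *For $P\in\mathcal M$, we have $\hat u\to u_*$ in probability, and*

$$|\tilde\beta-\beta|+\max_{t\in\mathcal T}|\hat\varphi(t)-\varphi(t)|=\tilde O(n^{-1/3}).$$

*Proof.* Let $p(u)=E1_u$ and $\Phi(u,t,b)=E[1_ue^{it(Y-bX)}]$. For $u\in\mathcal U$ and $t\in\mathcal T$, we have $|\partial_b\Phi|\le2L^2$.

With high probability $n_1\ge n/(2L)$. By (1.5), Hoeffding's inequality and a union bound, the event

$$\Omega_n=\Big\{\max_{\mathcal U\times\mathcal T\times\mathcal B}|\hat\Phi-\Phi|\le n^{-2/5}\Big\}$$

has probability tending to one. The case $t=0$ covers $\hat p-p$. We work on $\Omega_n$ with $n$ large.

Let $u_n$ be the smallest point of $\mathcal U$ that is at least $u_*$. For $v\ge u_n$ we have $\Phi(v,t,\beta)=p(v)\varphi(t)$. At $u_n$ and the point of $\mathcal B$ nearest to $\beta$, the left side of (1.6) is thus $O(n^{-2/5}+L^2n^{-1/2})$. Hence $\hat u\le u_n$, and $u_n\to u_*$.

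Fix integers $x_0<x_1<x_2$ above $u_*$ such that both intervals $A_j=(x_{j-1},x_j]$ have positive probability. Then $\hat p(\hat u)\ge P(X\in A_1)/2$. Also $|\hat\varphi|\le2$. So (1.6) gives

$$|\Phi(v,t,\tilde\beta)-p(v)\hat\varphi(t)|\le Cn^{-1/3}\qquad(v\in\mathcal U,\ v\ge\hat u,\ t\in\mathcal T). \tag{4.1}$$

Put $\Delta=\beta-\tilde\beta$ and $\zeta_j(s)=E[e^{isX}\mid X\in A_j]$. Taking differences in (4.1) at $x_0,x_1,x_2$ yields

$$|\varphi(t)\zeta_j(t\Delta)-\hat\varphi(t)|\le Cn^{-1/3},\qquad j=1,2. \tag{4.2}$$

The two conditional means of $X$ differ, so $|\zeta_1(s)-\zeta_2(s)|\ge c|s|$ near zero. At $t=1/L$ we have $|\varphi(t)|\ge1/2$ and $|t\Delta|\le2/\sqrt L$. Thus (4.2) implies $|\Delta|\le CLn^{-1/3}$. Using (4.2) again, $|\hat\varphi-\varphi|\le CL^2n^{-1/3}$ on $\mathcal T$.

Substituting these bounds in (4.1) gives

$$|\Phi(v,t,\beta)-p(v)\varphi(t)|\le CL^3n^{-1/3}\qquad(v\in\mathcal U,\ v\ge\hat u,\ t\in\mathcal T).$$

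Suppose that, for some real $u<u_*$, the event $\Omega_n\cap\{\hat u\le u\}$ is nonempty for infinitely many $n$. Approximate any $v\ge u$ from above, and any real $t$, by grid points. Dominated convergence gives

$$E[e^{it(Y-\beta X)};X>v]=P(X>v)\varphi(t).$$

This makes $u$ valid, a contradiction. Hence $\hat u\to u_*$ in probability. $\square$

**Lemma 4.3.** *Let $P\in\mathcal M$ and $\sigma_n^2=\operatorname{Var}_G\hat\psi$. Then $|\hat a|=\tilde O(1)$, $\hat I\to I\in(0,\infty]$ in probability, and*

$$\int\hat\psi'\,dG=\hat I+\tilde O(n^{-1/3}),\qquad \sigma_n^2\le\hat I+o_P(1).$$

*If $I<\infty$, then $\sigma_n^2\to I$ in probability.*

*Proof.* Put $\Sigma=\mathrm{Id}+\int zz^\top dG$ and $\gamma=\int z'\,dG$. Then $\Sigma\ge\mathrm{Id}$ and $|\gamma|\le2L^2$. By Lemma 4.2,

$$\|\hat\Sigma-\Sigma\|+|\hat\gamma-\gamma|=\tilde O(n^{-1/3}).$$

So $\|\hat\Sigma^{-1}\|\le2$ with high probability, and $|\hat a|=\tilde O(1)$. Moreover, each of $\hat a^\top\gamma$, $\hat a^\top\Sigma\hat a$ and $I_L:=\gamma^\top\Sigma^{-1}\gamma$ equals $\hat I+\tilde O(n^{-1/3})$. This proves the two displayed claims.

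We next show $I_L\to I$. With $\mathcal D(\psi)=\int(2\psi'-\psi^2)\,dG$, we have

$$I_L=\max_a\{\mathcal D(a^\top z)-|a|^2\}.$$

If $I<\infty$, integration by parts and the Cauchy–Schwarz inequality give

$$\Big(\int\psi'\,dG\Big)^2\le I\operatorname{Var}_G\psi \tag{4.3}$$

for every real trigonometric polynomial $\psi$. Hence $I_L\le I$.

For the converse we use Huber's theorem [17, Chapter 4, Theorem 4.2]. It says that, for every law $G$, the quantity $I$ is the supremum of $(\int\psi'dG)^2/\int\psi^2dG$ over $\psi\in C_c^1$ with positive denominator. By scaling and mollifying, $\sup_{\psi\in C_c^\infty}\mathcal D(\psi)\ge I$.

Fix $\psi\in C_c^\infty$. For large $L$, its Fourier coefficients on $[-\pi L,\pi L]$ satisfy $|c_j|\le CL^{-1}(1+|j|/L)^{-3}$. Write

$$\psi_L(y)=\sum_{1\le|j|\le L^2}c_je^{ijy/L}=a_L^\top z(y).$$

Then $|a_L|^2=O(1/L)$. The functions $\psi_L,\psi_L'$ are uniformly bounded and converge pointwise to $\psi,\psi'$. Thus $\liminf I_L\ge\mathcal D(\psi)$, and so $I_L\to I$.

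Finally, if $I<\infty$, applying (4.3) to $\hat\psi$ gives $\sigma_n^2\ge I+o_P(1)$. $\square$

**Lemma 4.4.** *For $P\in\mathcal M$, we have $\hat v\ge u_*$ with high probability, and $\hat J\to J(u_*)/(1+\delta)\in(0,\infty]$ in probability.*

*Proof.* Put $J_L(u)=\inf_cE[1_u(X-c)^2]$. For $u\in\mathcal U$, the minimizers in $J_L$ and $\hat J$ may be taken in $[-L,L]$. Chebyshev's inequality for the moments of orders $0,1,2$, with a union bound, gives

$$\max_{u\in\mathcal U}|\hat J(u)-J_L(u)|=\tilde O(n^{-1/2}). \tag{4.4}$$

The functions $\hat J,J_L,J$ are nonincreasing. For an independent copy $X'$ of $X$, and $p(u)>0$,

$$J_L(u)=\frac{E[(X-X')^2;\ X,X'\in(u,L]]}{2p(u)}.$$

By monotone convergence, $J_L(u)\to J(u)$ for every $u\ge-\infty$. In the same way, $J(u)\to J(-\infty)$ as $u\to-\infty$.

*Case $J(u_*)<\infty$.* With $J(\infty)=0$, the function $J$ is finite and continuous on the compact extended interval $[u_*-1,\infty]$. By monotonicity, $J_L\to J$ uniformly there. Lemma 4.2 and (4.4) give $\hat J(\hat u)\to J(u_*)$.

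In this interval the increments of $\hat J$ between neighbouring grid points tend to zero uniformly, and $\hat J(L)=0$. Therefore both $\hat J(\hat v)$ and $J(\hat v)$ tend to $J(u_*)/(1+\delta)$. This limit is below $J(u_*)$, so $\hat v>u_*$ with high probability.

*Case $J(u_*)=\infty$.* For each integer $x>u_*$, we have $\hat J(\hat u)\ge\hat J(x)$ with high probability, and $\hat J(x)\to J(x)$. The supremum of these $J(x)$ is infinite. Hence $\hat J\ge\hat J(\hat u)/(1+\delta)\to\infty$. If $u_*=-\infty$, nothing remains to prove.

If $u_*$ is finite, then $H_L:=E[X^2;0<X\le L]\to\infty$. For fixed real $u$ and any $K>|u|$,

$$E[|X|1_u]\le K+\{H_LP(X>K)\}^{1/2}.$$

So $E[X1_u]=o(H_L^{1/2})$ and $J_L(u)\sim H_L$. Take integers $x'<u_*<x$. With high probability,

$$\hat J(x)/\hat J(\hat u)\ge\hat J(x)/\hat J(x'),$$

and the right side tends to $1$. Thus $\hat v\ge x$ with high probability. $\square$

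The last lemma concerns Theorem 2.3, so assume $I<\infty$ and put $\ell=-f'/f$. The map $s\mapsto\sqrt{f(\cdot-s)}$ is differentiable in $L^2$, and its derivative has norm $\sqrt I/2$. Hence the squared Hellinger distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, satisfies

$$H^2(P^g,P^{\tilde g})\le E\min\big\{2,\ I\,(g(X)-\tilde g(X))^2/4\big\}. \tag{4.5}$$

If $J(u_0)<\infty$ and $h\in\mathcal G$, dominated convergence shows that $s\mapsto P^{sh}$ is differentiable in quadratic mean at zero, with score $h(X)\ell(\varepsilon)$. By [18, Theorem 7.2], under $P^n$,

$$\log\frac{d(P^{h/\sqrt n})^n}{dP^n}=\frac1{\sqrt n}\sum_{i=1}^nh(X_i)\ell(\varepsilon_i)-\frac I2Eh(X)^2+o_P(1). \tag{4.6}$$

Define

$$Z_n^g=\sqrt n\,\big\{T_n\big((X_i,Y_i+g(X_i))_{i\le n}\big)-\beta^g\big\}.$$

Its law under $P^n$ is that of $\sqrt n(T_n-\beta^g)$ under $(P^g)^n$. Any auxiliary randomness is included in the sample space.

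The lemma says that an estimator which is efficient for the threshold $u$ can be biased by a small change of the regression just above $u$.

**Lemma 4.5.** *Assume $I<\infty$ and $J(u_0)<\infty$. Fix $g\in\mathcal G$, $u\ge u_0$, $M>0$ and a disc $B$. Put $V_u=1/(IJ(u))$ and*

$$g[\theta]=g+(\theta_1+\theta_2x)1_{\{x>u\}},\qquad \pi_n=\frac1{|B|}\int_BP^n\big(|Z_n^{g[\theta]}|\ge M\big)\,d\theta.$$

*(a) We have $\liminf\pi_n\ge\kappa(M,V_u)$.*

*(b) Suppose $\limsup\pi_n\le\kappa(M,V_u)$, and let $u'$ be finite with $P(u<X\le u')>0$. There are $K>0$ and $\theta^{(n)}\in B$ such that $\tilde g_n=g[\theta^{(n)}]-Kn^{-1/2}1_{(u,u']}$ satisfies*

$$P^n\big(Z_n^{\tilde g_n}\ge M\big)>3/4\quad\text{for all large }n.$$

*Proof.* Let $\mu=E[X\mid X>u]$, $h(x)=(x-\mu)1_{\{x>u\}}$ and

$$W_n=V_un^{-1/2}\sum_ih(X_i)\ell(\varepsilon_i).$$

Under $P^n$, $W_n\xrightarrow{d}N(0,V_u)$. Let $Q_n=(P^{2Mh/\sqrt n})^n$, and let $\Lambda_n$ be the density of its absolutely continuous part with respect to $P^n$. By (4.6),

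$$\log\Lambda_n=(2M/V_u)(W_n-M)+o_P(1). \tag{4.7}$$

Consequently

$$E\min(1,\Lambda_n)\to P(N(0,V_u)>M)+P(N(2M,V_u)\le M)=\kappa(M,V_u).$$

Let $A_\theta=\{Z_n^{g[\theta]}\ge M\}$ and $\eta_n(\theta)=E\big[|\Lambda_n-1|;\ A_\theta\triangle\{\Lambda_n>1\}\big]$. Then

$$P^n(A_\theta)+Q_n(A_\theta^c)\ge E[1_{A_\theta}+\Lambda_n1_{A_\theta^c}]=E\min(1,\Lambda_n)+\eta_n(\theta).$$

With $\theta'=\theta+2Mn^{-1/2}(-\mu,1)$, we have $Q_n(A_\theta^c)=P^n(Z_n^{g[\theta']}<-M)$. Translating $B$ by $O(n^{-1/2})$ changes the average of a probability over it by $o(1)$. Hence

$$\pi_n\ge\kappa(M,V_u)+\frac1{|B|}\int_B\eta_n(\theta)\,d\theta+o(1).$$

This proves (a).

Under the hypothesis of (b), there are $\theta^{(n)}\in B$ with $\eta_n(\theta^{(n)})\to0$. The limit law of $\Lambda_n$ has no atom at $1$. Together with (4.7), this gives

$$P^n\big(A_{\theta^{(n)}}\triangle\{W_n>M\}\big)\to0. \tag{4.8}$$

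Let $q=-K1_{(u,u']}$ and $Q_n'=(P^{q/\sqrt n})^n$. By (4.6), $Q_n'$ is contiguous to $P^n$, so (4.8) also holds under $Q_n'$. By Le Cam's third lemma [18, Example 6.7], under $Q_n'$,

$$W_n\xrightarrow{d}N\Big(\frac{K\,E[\mu-X;\ u<X\le u']}{J(u)},\ V_u\Big).$$

The expectation is positive, since both $(u,u']$ and $(u',\infty)$ have positive probability. For large enough $K$, therefore, $\lim Q_n'(A_{\theta^{(n)}})>3/4$. Adding $q/\sqrt n$ does not change beta, so $Q_n'(A_{\theta^{(n)}})=P^n(Z_n^{\tilde g_n}\ge M)$. $\square$

**Proof of Theorem 2.1.** For every level $i\ge u_*$, Lemma 4.1 with $t=0$ and Hoeffding's inequality give

$$P_X(\beta\notin C_i)\le2e^{-2i^2}. \tag{4.9}$$

Fix $l\ge\max(u_*,2/c_1)$. Suppose $N_l>0$, and put $t=l^2/N_l$. At least $l^4$ of the $\bar w_j$ equal $\omega_l$, so $N_l\ge l^2\omega_l$. Thus $t\bar w_j\le\min(1,tw_j)$. By Lemma 4.1, the sum

$$\sum\bar w_j\big(1_{\{b_j\le\beta+t\}}-\tfrac12\big)$$

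has conditional mean at least $c_1tN_l^2\ge2lN_l$. If $C_l$ contains a point above $\beta+t$, this sum is at most $lN_l$. By Hoeffding's inequality, that has conditional probability at most $e^{-2l^2}$. The same bound holds for points below $\beta-t$.

If $\beta\in C_i$ for all $i\ge l$, then $\hat\beta_M\in C_l$. With (4.9) we obtain

$$P\big(N_l>0,\ |\hat\beta_M-\beta|>l^2/N_l\big)\le2e^{-2l^2}+2\sum_{i\ge l}e^{-2i^2}\le5e^{-2l^2}. \tag{4.10}$$

We now show that $N_l/\rho_n\to\infty$ in probability. Let $U=\sum\min(w_j^2/\rho_n^2,1)$, summed over the $k_l\sim2^{-l}k$ machines of level $l$. Fewer than $l^4$ weights exceed $\omega_l$, so

$$N_l^2/\rho_n^2\ge U-l^4.$$

Since $\operatorname{Var}U\le EU$, it suffices to prove $EU\to\infty$. Put

$$q_n=E\big[\min\{(X-X')^2/\rho_n^2,1\};\ X>l,\ X'>l\big].$$

For $y_i\ge0$ we have $\min(\sum y_i,1)\ge1-\prod(1-\min(y_i,1))$. The pairs are independent, so

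$$EU\ge k_l\big(1-(1-q_n)^{\lfloor m/2\rfloor}\big)\ge\tfrac12k_l\min\big(1,\lfloor m/2\rfloor q_n\big).$$

Choose $a$ with $P(l<X\le a)>0$. On $\{X>2a,\ l<X'\le a\}$ we have $X-X'\ge X/2$. Since $\min(x_+^2/\rho_n^2,1)$ is nondecreasing in $x$,

$$q_n\ge\tfrac14P(l<X\le a)P(X>2a)\,\chi(\rho_n).$$

Therefore $EU\ge c\min\{k,n\chi(\rho_n)\}\to\infty$. Letting first $n\to\infty$ and then $l\to\infty$ in (4.10) proves the first assertion.

For the other two assertions, recall that a sequence of random variables is tight if its product with every positive null sequence tends to zero in probability. Since

$$\chi(\rho)\ge\chi(1)\min(1,\rho^{-2}), \tag{4.11}$$

the first assertion applies to every $\rho_n=o(\sqrt n)$. This gives the bound $O_P(n^{-1/2})$.

Under regular variation, Karamata's theorem shows that $\chi(\rho)=2\rho^{-2}\int_0^\rho x(1-F_X(x))\,dx$ is regularly varying with index $-\min(\alpha_x,2)$. It is also nonincreasing. Hence $n\chi(\rho_n)=\chi(\rho_n)/\chi(r_n)\to\infty$ whenever $\rho_n=o(r_n)$. This gives the bound $O_P(1/r_n)$. $\square$

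**Proof of Theorem 2.2.** Let $\mathcal F$ be generated by the class labels, the class 1 observations and the $X$-values of class 2. Everything constructed in Steps 1–3 is $\mathcal F$-measurable.

By Lemmas 4.2–4.4, we may work on the event that all steps are defined, $\hat I\hat J>0$ and $\hat v\ge u_*$. On this event, the errors of the class 2 observations with $\hat h\ne0$ are i.i.d. with law $G$, given $\mathcal F$. We also have

$$|\hat h|\le2L,\qquad \mathbb P_2\hat h=0,\qquad \mathbb P_2[\hat hX]=\mathbb P_2\hat h^2=\hat J,\qquad n_2/n\xrightarrow{P}1.$$

The suprema of $|\hat\psi|,|\hat\psi'|,|\hat\psi''|$ are $\tilde O(1)$, and $\Delta=\beta-\tilde\beta=\tilde O(n^{-1/3})$. Since $Y-\tilde\beta X=\varepsilon+\Delta X$, (1.5) and Taylor's formula give

$$\mathbb P_2[\hat h\hat\Psi]=\mathbb P_2[\hat h\hat\psi(\varepsilon)]+\Delta\,\mathbb P_2[\hat hX\hat\psi'(\varepsilon)]+\tilde O(n^{-2/3}).$$

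By the conditional Chebyshev inequality and Lemma 4.3,

$$\mathbb P_2[\hat hX\hat\psi'(\varepsilon)]=\hat J\int\hat\psi'\,dG+\tilde O(n^{-1/2})=\hat I\hat J+\tilde O(n^{-1/3}).$$

The term $\Delta\hat I\hat J$ cancels the error of $\tilde\beta$ in (1.7). Using $\mathbb P_2\hat h=0$ and $(\hat I\hat J)^{-1}=O_P(1)$, we get

$$(n_2\hat I\hat J)^{1/2}(\hat\beta_E-\beta)=\sum_{i\text{ in class 2}}\frac{\hat h(X_i)\big\{\hat\psi(\varepsilon_i)-\int\hat\psi\,dG\big\}}{(n_2\hat I\hat J)^{1/2}}+\tilde O(n^{-1/6}). \tag{4.12}$$

Given $\mathcal F$, the summands are independent and centred, with a common bound of order $\tilde O(n^{-1/2})$. Their variances add up to $\sigma_n^2/\hat I\le1+o_P(1)$, so their third absolute moments add up to $o_P(1)$. The conditional characteristic function of the sum at $t$ is therefore

$$\exp\{-t^2\sigma_n^2/(2\hat I)\}+o_P(1).$$

It follows that (4.12) is tight. Each subsequential limit has the form $sN$, where $N$ is standard normal and $s\in[0,1]$ is independent of $N$. This proves the coverage bound. If $I<\infty$, then $s=1$ by Lemma 4.3, which proves the studentized limit.

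Finally, $(\hat I\hat J)^{-1}\to(1+\delta)V$ in probability. The first assertion follows from Slutsky's lemma when $V>0$, and from tightness of (4.12) when $V=0$. $\square$

**Proof of Theorem 2.3.** (i) Suppose $n\chi(\rho_n)$ is bounded along a subsequence, and restrict to it. By (4.11), $\rho_n^{-2}=O(1/n)$. Since $u_0$ is finite, (4.5) gives, uniformly in $b$,

$$H^2\big(P_{(0,b)},P_{(0,b+1/\rho_n)}\big)\le C\{\chi(\rho_n)+\rho_n^{-2}\}=O(1/n).$$

The Hellinger affinity of the two $n$-fold products is $(1-H^2/2)^n$, which stays away from zero. The two error probabilities of any test add up to at least half the squared affinity. With

$$\epsilon_n(b)=P_{(0,b)}\big(\rho_n|T_n-\beta-b|\ge\tfrac12\big),$$

we obtain $\epsilon_n(b)+\epsilon_n(b+1/\rho_n)\ge c>0$. Hence $\int_0^2\epsilon_n(b)\,db\ge c/2$ for large $n$. But $\epsilon_n\to0$ pointwise by hypothesis, which contradicts dominated convergence.

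(ii) This is Lemma 4.5(a) with $g=0$ and $u=u_*$.

(iii) Suppose, to the contrary, that

$$\limsup_nP^n(|Z_n^g|\ge M)\le\kappa\big(M,V(P^g)\big)\quad\text{for all }g\in\mathcal G,\ M>0. \tag{4.13}$$

Since $F_X$ is continuous, there is a bounded sequence $u_0<u_1<\cdots$ with $P(u_{i-1}<X\le u_i)>0$ for all $i$. Start with $g_0=0$ and $m_0=1$. We construct sample sizes $m_1<m_2<\cdots$ and functions $g_i\in\mathcal G$, affine on $(u_i,\infty)$, such that

$$\|g_i-g_{i-1}\|\le2^{-i}/m_{i-1},\qquad P^{m_i}\big(Z_{m_i}^{g_i}\ge i\big)>3/4. \tag{4.14}$$

Given $g_{i-1}$, apply Lemma 4.5 with $g=g_{i-1}$, $u=u_{i-1}$, $u'=u_i$, $M=i$ and a small disc $B$ about the origin. The threshold $u$ is valid for every $P^{g[\theta]}$, so $V(P^{g[\theta]})\le V_u$. By (4.13) and the reverse Fatou lemma, $\limsup\pi_n\le\kappa(M,V_u)$. Part (b) of the lemma therefore applies. If $B$ is small enough and $m_i$ is large enough, $g_i=\tilde g_{m_i}$ satisfies (4.14).

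The $g_i$ converge in norm to a function $g$ that is affine beyond $\sup_i u_i$. Thus $g\in\mathcal G$, and

$$|\beta^g-\beta^{g_i}|\le\|g-g_i\|\le1/m_i.$$

By (4.5) and $EX_+^2<\infty$, we have $H^2(P^g,P^{g_i})=O(m_i^{-2})$. The total variation distance between their $m_i$-fold products is therefore $O(m_i^{-1/2})$. Now (4.14) gives

$$\liminf_iP^{m_i}\big(Z_{m_i}^g\ge i-1\big)\ge3/4.$$

This contradicts (4.13) for this $g$ once $M$ is so large that $\kappa(M,V(P^g))<3/4$. $\square$
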